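# Smart Predict-then-Optimize without Mixing: Failure at Unit Roots and a Rate-Optimal Repair

Claude

*Autonomous unpublished manuscript*

## Abstract

Decision-focused learning trains a forecaster of cost vectors for the quality of the decisions it induces. For dependent data, Liu, Xu, He and Fang [1] bounded the risk of empirical SPO+ minimization through mixing coefficients, and proposed removing mixing from the theory, as has been done for least squares. We show that this is impossible for their method. For every polytope in $\mathbb R^d$, $d\ge5$, with at least two vertices, we construct a marginally stable Gaussian autoregression on which, with probability at least $1/5$, every empirical SPO+ minimizer makes a wrong decision at all large times. The regret of a single decision grows linearly with time, although the model is correctly specified and the loss is Fisher consistent. On the cube, the failure can have probability close to one, also affects the perturbed Fenchel–Young loss, and has a counterpart for stationary systems. We then add a convex penalty that does not change the limit of SPO+ under stationary misspecification. The resulting method has cumulative regret $\tilde O(\sqrt T)$ on every compact feasible region for stable and marginally stable systems. This rate is optimal up to logarithms, and above spectral radius one no method can guarantee sublinear regret.

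## 1 Introduction

In the predict-then-optimize framework, a decision maker forecasts the unknown costs of an optimization problem and acts on the forecast. Forecast accuracy and decision quality can disagree, which motivates training losses that take the optimization problem into account.

For linear objectives, Elmachtoub and Grigas [2] introduced the SPO loss and its convex surrogate SPO+, and proved Fisher consistency under symmetric noise. For independent data and polyhedral feasible regions, Liu and Grigas [3] obtained an excess decision risk of $O(n^{-1/4})$ for empirical SPO+ minimization. Liu, Xu, He and Fang [1] combined SPO+ with autoregression and extended this bound to stationary $\beta$-mixing data. Their rate is $O(m^{-1/4})$, where $m$ is the number of nearly independent blocks in the trajectory.

As a linear system approaches instability, $m$ collapses, and at a unit root the bound no longer applies. Least squares has no such limitation. It identifies marginally stable systems without mixing [4] and predicts them with polylogarithmic regret [5, 6, 7]. The concluding section of [1] proposes a comparable theory for SPO+. The underlying question is whether mixing is needed only by the proof or by the method itself. Our results are the following.

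- **The method needs mixing.** On a fixed Gaussian autoregression with a unit root, empirical SPO+ minimization can be wrong at every large time (Theorems 1 and 2). Even over stationary Gaussian autoregressions in dimension five, its normalized regret does not tend to zero uniformly (Theorem 3).
- **A vanishing penalty removes the need.** Anchored SPO+ has cumulative regret $\tilde O(\sqrt T)$ against the optimal full-history decision, including for marginally stable systems with hidden state (Theorem 4 and Corollary 1). Under stationary misspecification it still converges to the SPO+ solution (Theorem 5).
- **Marginal stability is the limit.** For every spectral radius above one, every method has linear regret on some fixed system (Theorem 6).

The failures of SPO+ that we know from earlier work rely on misspecification [8] or on unfavorable noise distributions [2, 3]. Ours uses neither. In binary regression it is known that large regressors carry little information, so that parameter estimates converge slowly or not at all [9, 10]. This alone need not harm decisions, because the decisions at such regressors are easy. We show that exact minimization gets these easy decisions wrong.

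Section 2 formulates the problem, Section 3 gives the algorithm, Section 4 states the results, and Section 5 concludes. The proofs are in the appendices.

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|x\|_V^2=x^\top Vx$. The spectral radius of $A$ is $\rho(A)$. The variable $Z$ is standard normal, with distribution function $\Phi$. Positive constants $c,C$ may change from line to line. A function is coercive if it tends to infinity as $\|h\|\to\infty$.

## 2 Preliminaries and Problem Formulation

### 2.1 The SPO+ Loss

Let $S\subset\mathbb R^d$ be compact, with diameter $D>0$. Fix a measurable selection $w^*(y)\in\arg\min_{w\in S}y^\top w$. The SPO+ loss is
$$\ell_+(\hat y,y)=\max_{w\in S}\,(y-2\hat y)^\top\big(w-w^*(y)\big).$$
It is convex and $2D$-Lipschitz in $\hat y$, with subgradient $2\big(w^*(y)-w^*(2\hat y-y)\big)$ [2].

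### 2.2 Saturating Losses

On the cube $[0,1]^d$, which models the selection of items, SPO+ is a sum of scalar losses. Our lower bounds use the following properties of them.

**Definition 1** (Saturating loss). Let $\ell:\mathbb R^2\to[0,\infty)$ be continuous on $\{y\neq0\}$ and convex in $\hat y$, with a bounded measurable subgradient $\psi(\hat y,y)$ in $\hat y$. We call $\ell$ *saturating* if:

- (a) $|\mathbb E\psi(\mu+v,\mu+Z)-\kappa(\mu)v|\le Cv^2$ for all $\mu,v$, where $\kappa$ and $\nu(\mu):=\mathbb E\psi(\mu,\mu+Z)^2$ are positive, even and continuous;
- (b) $\ell(\hat y,y)+|\psi(\hat y,y)|\le Ce^{-c|y|}$ whenever $\hat y/y>1/2$;
- (c) $\ell(\hat y,y)\ge c|\hat y|$ whenever $\hat yy<0$.

Condition (a) is Fisher consistency under Gaussian noise. Condition (b) says that a confident forecast of the correct decision is almost free. Two standard losses are saturating.

- SPO+ on $[0,1]$ is $(|y|-2\hat y\operatorname{sign}y)_+$. The expectation in (a) equals $2\Phi(\mu+2v)-2\Phi(\mu)$, and $\nu(\mu)=8\Phi(-|\mu|)$.
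- The Gaussian-perturbed Fenchel–Young loss [11] on $[0,1]$ is $\mathbb E(Z-\hat y\operatorname{sign}y)_+$. The expectation in (a) equals $\Phi(\mu+v)-\Phi(\mu)$, and $\nu(\mu)=\Phi(\mu)\Phi(-\mu)$. Another perturbation scale only rescales the fitted forecasts.

If $\ell$ is saturating, so is its reflection $\ell(-\hat y,-y)$.

### 2.3 Linear Systems

The lower bounds use Gaussian autoregressions
$$y_{t+1}=Ay_t+b+\xi_{t+1},\qquad \xi_t\ \text{i.i.d.}\ \mathcal N(0,Q). \tag{1}$$
The upper bounds allow more general processes. Let $(y_t)$ be adapted to a filtration $(\mathcal F_t)$, and put $m_t=\mathbb E[y_{t+1}\mid\mathcal F_t]$ and $\xi_{t+1}=y_{t+1}-m_t$.

**Assumption 1.** Given $\mathcal F_t$, the vector $\xi_{t+1}$ has the same law as $-\xi_{t+1}$, and its coordinates are $\sigma$-sub-Gaussian.

**Assumption 2.** There is an adapted state $u_t\in\mathbb R^k$ with
$$y_{t+1}=Hu_t+\xi_{t+1},\qquad u_{t+1}=Au_t+b+B\xi_{t+1}.$$
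Here $\rho(A)\le1$, the norms of $A,B,H,b$ are at most $\Lambda$, and $\|(A-BH)^j\|\le\Lambda\varrho^j$ for some $\varrho<1$ and all $j\ge0$.

This is the innovations form of a partially observed system with a stable steady-state Kalman filter. It includes (1) when $\rho(A)\le1$: take $u_t=Ay_t+b$, $H=I$ and $B=A$.

### 2.4 Problem Formulation

At time $n$ the decision maker chooses $w_n\in S$ from the costs observed so far. The regret of this decision is
$$r_n=m_n^\top w_n-\min_{w\in S}m_n^\top w.$$
Thus $\mathbb Er_n$ is the excess SPO risk over the optimal full-history decision, which is the target of Problem 2 in [1].

An autoregression with memory $l$ uses the features $x_t=(1,y_t^\top,\dots,y_{t-l+1}^\top)^\top$. *Empirical SPO+ minimization* plays $w_n=w^*(M_nx_n)$, where $M_n$ minimizes
$$L_n(M)=\sum_{t=0}^{n-1}\ell_+(Mx_t,y_{t+1}).$$
On the cube, *empirical $\ell$-minimization* fits each row of $M$ in the same way with a scalar loss $\ell$. A row for which no minimizer exists may be chosen arbitrarily. Our lower bounds take $l=1$, so the model contains the true system. They hold for every choice of minimizers.

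## 3 Proposed Algorithm

Let $V_n=I+\sum_{t=0}^{n-1}x_tx_t^\top$ and $\|M\|_n=\|MV_n^{1/2}\|_F$.

> **Algorithm 1** (Anchored SPO+). Given the memory $l$ and $\delta\in(0,1)$, do the following at time $n$.
>
> 1. Compute the ridge estimate $\bar M_n=\big(\sum_{t<n}y_{t+1}x_t^\top\big)V_n^{-1}$.
> 2. Set $\gamma_n=\sqrt{d\,\big(\log\det V_n+2\log(2d/\delta)\big)}$.
> 3. Choose $\hat M_n\in\arg\min_M\ L_n(M)+4D\gamma_n\|M-\bar M_n\|_n$.
> 4. Play $w_n=w^*(\hat M_nx_n)$.

Step 3 is a convex problem whose subgradients need only the oracle $w^*$. Because the norm is not squared, the solution leaves the anchor $\bar M_n$ only when the SPO+ subgradient there is larger than noise can explain. On stationary data the penalty has order $\sqrt{n\log n}$, while $L_n$ has order $n$.

Combining least squares with a decision loss goes back to directed regression [12]. Unsquared penalties that merge two estimators when they are compatible appear in multi-task learning [13].

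## 4 Lower Bounds and Risk Bounds without Mixing

### 4.1 Failure of Empirical Minimization

**Theorem 1** (Every polytope). *Let $S\subset\mathbb R^d$, $d\ge5$, be a polytope with at least two vertices. There are $c>0$ and a system (1), with $\rho(A)=1$, $Q=I$ and a possibly degenerate Gaussian initial state, such that with probability at least $1/5$ empirical SPO+ minimization has*
$$r_n\ge cn\qquad\text{for all sufficiently large }n.$$

The system generates noisy polynomial trends of degrees one to four. The cost difference between two competing decisions follows the linear trend, so after an initial period the same decision is always correct.

The noise of the initial period pulls the fitted cubic coefficient up and the quartic coefficient down with probability about $1/4$. Later observations do not correct the cubic coefficient, because it only makes a correct decision more confident. They raise the quartic coefficient just enough to fit the last observation. The fitted curve therefore falls steeply at the end of the sample, and it has the wrong sign one step later. This happens again after every refit.

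With many items, the failure is nearly certain and costs a fixed fraction of the optimal value.

**Theorem 2** (Probability close to one). *For every saturating loss $\ell$ and $\delta>0$, there are a dimension $d$ and a system of the kind in Theorem 1 with the following property. On $S=[0,1]^d$, with probability at least $1-\delta$, empirical $\ell$-minimization has*
$$r_n\ \ge\ \tfrac15\Big|\min_{w\in S}m_n^\top w\Big|\ \ge\ cn\qquad\text{for all sufficiently large }n.$$

The same mechanism operates in stationary systems.

**Theorem 3** (Stationary systems). *Let $\ell$ be saturating and $S=[0,1]^5$. There is $c>0$ such that, for every large $T$, some stationary system (1) with*
$$b=0,\qquad \rho(A)<1,\qquad \|A\|\le\sqrt2,\qquad 0\prec Q\preceq I,\qquad \mathbb E\|y_t\|\le T$$
*makes empirical $\ell$-minimization satisfy $\mathbb P(r_n\ge cT)\ge c$ for every $n\in[T/2,T]$.*

Each of these processes is geometrically $\beta$-mixing [14]. Yet $\mathbb Er_n/\mathbb E\|y_n\|\ge c^2$, so no bound that tends to zero holds uniformly over this class.

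### 4.2 Risk Bounds for Anchored SPO+

**Theorem 4** (No mixing or stationarity). *Under Assumption 1, with probability at least $1-\delta$, Algorithm 1 satisfies the following for all $n$ and all matrices $M^*$. With $e_t=m_t-M^*x_t$,*
$$r_n\le D\Big(4\sigma\gamma_n+4\|M^*\|_F+6\sum_{t<n}\|e_t\|\Big)\|x_n\|_{V_n^{-1}}+D\|e_n\|.$$

The feasible region enters only through its diameter. In particular, the calibration constant of [1, 3], which is exponential in $d$, does not appear.

**Corollary 1** (Stable and marginally stable systems). *Let Assumptions 1 and 2 hold and let $T\ge3$. Run Algorithm 1 with $\delta=1/T$ and $l=\lceil\log^2T\rceil$, or with any smaller $l\ge1$ such that $(A-BH)^l=0$. Suppose that the system starts at time $-l$ with $\|u_{-l}\|\le T^2$. Then, with probability at least $1-2/T$,*
$$\sum_{n=k+1}^Tr_n\le C\,D\,l\sqrt T\log T,$$
*where $C$ depends only on $d,k,\sigma,\Lambda,\varrho$.*

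On the systems of Theorems 1–3, empirical minimization has expected cumulative regret $\Omega(T^2)$, whereas this bound is $O(\sqrt T\log T)$.

The order $\sqrt T$ cannot be improved, by the usual two-point argument. Take $S=[0,1]$ and independent costs $\mathcal N(\pm T^{-1/2},1)$. The two laws of the sample have bounded Kullback–Leibler divergence, so each decision is wrong with constant probability on average over the sign.

The penalty also preserves the behavior of SPO+ under misspecification, which is the reason for preferring SPO+ to least squares.

**Theorem 5** (Arbitrary misspecification). *Let $(y_t)$ be stationary and ergodic with $\mathbb E\|y_t\|^2<\infty$, and fix $l$ and $\delta$. Almost surely, uniformly over $M$ in bounded sets,*
$$\frac{L_n(\hat M_n)}n\le\frac{L_n(M)}n+O\Big(\sqrt{\frac{\log n}{n}}\Big).$$
*If the set of minimizers of $M\mapsto\mathbb E\ell_+(Mx_0,y_1)$ is nonempty and bounded, then the distance from $\hat M_n$ to this set tends to zero almost surely.*

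### 4.3 Unstable Systems

**Theorem 6** (Impossibility above one). *Let $S=[0,1]^3$ and $\rho>1$. There is $c_\rho>0$ such that, for every possibly randomized decision rule, some system (1) with $\rho(A)=\rho$, $b=0$, $Q=I$ and $y_0=0$ satisfies*
$$\limsup_{T\to\infty}\frac1T\sum_{n=1}^T\mathbb Er_n\ge c_\rho.$$

## 5 Conclusions and Future Directions

Fisher consistency and a correct model do not make empirical SPO+ minimization reliable on a single trajectory. The cause is the indifference of the loss to confident correct forecasts. Anchoring removes the failure at the optimal rate up to logarithms, keeps the SPO+ limit under stationary misspecification, and works up to the spectral radius beyond which learning is impossible.

Two questions remain. One is whether unpenalized SPO+ learns without mixing on strongly convex regions, where the loss is not flat. The other is what can be guaranteed when a process is both nonstationary and substantially misspecified.

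## Appendix A. Failure of Empirical Minimization

Fix a saturating loss $\ell$ and an integer $K\ge1$. For a large real parameter $N$, put
$$n_0=\lceil N\log^2N\rceil,\qquad s=t/N.$$
We shift time so that the relevant mean cost changes sign near $t=0$. Times with $|t|\le n_0$ are called *inner*, and the others *outer*.

Vectors in $\mathbb R^{5+K}$ have coordinates $0,\dots,4+K$. Given a true mean $\mu_t$ and features $\phi_t=(\phi_{t,j})_j$, we write forecasts as
$$f_t(h)=\mu_t+h^\top\phi_t/\sqrt N.$$

**Definition 2** (Trap). Let $F:\mathbb R^{5+K}\to\mathbb R$ be convex and coercive, and let $F^\circ=\min_{h_4\ge0}F(h)$. We call $F$ an *$(\eta,R)$-trap* if:

- every $h$ with $h_4\ge0$ and $F(h)\le F^\circ+\eta$ satisfies $\|h\|\le R$ and $h_3\ge\eta$;
- some $h'$ with $\|h'\|\le R$ satisfies $F(h')\le F^\circ-\eta$.

Lemma 1 shows that the inner observations form a trap with probability about $1/4$. Lemma 2 shows that a trap forces wrong forecasts.

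**Lemma 1.** *Let $N\to\infty$ along any sequence. For each $N$, let $(\mu_t,\phi_t,\xi_t)$ be adapted, where the $\xi_t$ are standard Gaussian in $\mathbb R^K$ and $\xi_{t+1}$ is independent of $\mathcal F_t$. Suppose that, with probability tending to one,*
$$|\mu_t-s|+\|\phi_t-(1,s,s^2,s^3,s^4,\xi_t)\|\le N^{-1/3}\qquad\text{for all }|t|\le n_0. \tag{2}$$
*Put $z_{t+1,i}=\mu_t+\xi_{t+1,i}$ and*
$$F_i(h)=\sum_{|t|\le n_0}\big[\ell(f_t(h),z_{t+1,i})-\ell(\mu_t,z_{t+1,i})\big],\qquad 1\le i\le K.$$
*For every $p<1/4$ there are $\eta,R>0$, depending only on $\ell,K,p$, and events $\mathcal T_i$ on which $F_i$ is an $(\eta,R)$-trap. Their indicators converge jointly in law to independent Bernoulli variables with a common parameter at least $p$.*

**Proof.** At any time when the inequality in (2) fails, replace $\mu_t$ and $\phi_t$ by the values they are compared with. This preserves adaptedness and changes the $F_i$ with vanishing probability. So we may assume that (2) always holds.

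*Decay of the weights.* If $|Z|<|\mu|/2$ and $|v|\le|\mu|/4$, then $(\mu+v)/(\mu+Z)>1/2$. By (b) and the boundedness of $\psi$,
$$\mathbb E|\psi(\mu+v,\mu+Z)|\le Ce^{-c|\mu|}\qquad(|v|\le|\mu|/4).$$
Hence $\nu$ decays exponentially. Taking $v=e^{-c|\mu|/2}$ in (a) shows that $\kappa$ does too.

*Quadratic approximation.* Fix $h$ and $i$, and put $v_t=h^\top\phi_t/\sqrt N$. Write the $t$-th summand of $F_i$ as $\psi(\mu_t,z_{t+1,i})v_t+U_t$. Convexity, boundedness of $\psi$, and (a) give
$$0\le U_t\le C|v_t|,\qquad \mathbb E[U_t\mid\mathcal F_t]=\tfrac12\kappa(\mu_t)v_t^2+O(|v_t|^3).$$
Since $|s|=O(\log^2N)$ at inner times, $\sum_t\mathbb E(|v_t|^3+|v_t|^4)\to0$. Thus $\sum_t\mathbb EU_t^2\to0$, and
$$\sum_tU_t=\tfrac12\sum_t\kappa(\mu_t)v_t^2+o_P(1).$$

Dominated convergence for the Riemann sums, with Chebyshev's inequality for the terms involving $\xi_t$, gives
$$\frac1N\sum_t\kappa(\mu_t)\phi_t\phi_t^\top\ \xrightarrow{P}\ \Gamma:=\Big(\int_{\mathbb R}\kappa(s)s^{j+j'}ds\Big)_{0\le j,j'\le4}\oplus\Big(\int_{\mathbb R}\kappa\Big)I_K.$$
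Let $\Omega$ be the corresponding limit with $\nu$ in place of $\kappa$. Both matrices are positive definite.

The vectors $G_i=-N^{-1/2}\sum_t\psi(\mu_t,z_{t+1,i})\phi_t$ are martingale sums whose conditional covariances converge to $\Omega$. Increments for different $i$ are conditionally independent, and the sum of third absolute moments tends to zero. By the martingale central limit theorem, the $G_i$ converge jointly to independent $\mathcal N(0,\Omega)$ vectors.

Pointwise convergence in probability of convex functions is uniform on compact sets [15]. Applying this to $F_i(h)+G_i^\top h$ yields
$$F_i(h)=\tfrac12h^\top\Gamma h-G_i^\top h+o_P(1)\qquad\text{uniformly on compact sets}. \tag{3}$$

*Probability of a trap.* Since $\kappa$ and $\nu$ are even, $\Gamma$ and $\Omega$ are block diagonal, with blocks $\{0,2,4\}$, $\{1,3\}$ and the last $K$ coordinates. So if $G\sim\mathcal N(0,\Omega)$ and $h'=\Gamma^{-1}G$, then $h'_3$ and $h'_4$ are independent, centered and nondegenerate. In particular,
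$$\mathbb P(h'_4<0<h'_3)=1/4.$$
Choose $\varepsilon>0$ such that the compact set
$$\mathcal U=\{G:\ h'_4\le-\varepsilon,\ h'_3\ge\varepsilon,\ \|h'\|\le1/\varepsilon\}$$
has probability at least $p$. Its boundary has probability zero.

For $G\in\mathcal U$, the quadratic in (3) has unconstrained minimizer $h'$. By the block structure, its minimizer over $\{h_4\ge0\}$ has $h_3=h'_3\ge\varepsilon$. The two minimum values differ by at least $c\varepsilon^2$. Choose $R$ so that all these quadratics are at least $3$ on the sphere of radius $R$.

By strong convexity there is now a small $\eta>0$ with the following property: every convex function within $\eta$ of one of these quadratics on the ball of radius $R$ is an $(\eta,R)$-trap. Indeed, comparison of its values at the origin and on the sphere shows that it is coercive and that its near-minimizers lie in the ball. Its constrained $\eta$-minimizers are then within $O(\sqrt\eta)$ of the constrained minimizer of the quadratic.

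Let $\mathcal T_i$ be the event that $G_i\in\mathcal U$ and the error in (3) is at most $\eta$ on this ball. ∎

**Lemma 2.** *Given $\ell,K,\eta,R$, fix any sufficiently large $N$. Let $n\to\infty$ along a sequence, and let*
$$J_n=\{t:\ a_n\le t<n,\ |t|>n_0\},$$
*where either $a_n=-n_0$ for all $n$ or $a_n\to-\infty$. Consider deterministic data $(\mu_t,\phi_t,z_{t+1})$, which may depend on $n$, with the following properties.*

*(D1) For $t\in J_n\cup\{n\}$, the ratios $\mu_t/s$ and $\phi_{t,j}/s^j$, $0\le j\le4$, lie in $[1/2,2]$. Also $|\phi_{t,j}|\le|s|$ for $j>4$, and $|z_{t+1}-\mu_t|<|\mu_t|/2$.*

*(D2) There are $c_1,C_1,t_1>0$, independent of $n$, such that for $t_1\le t<n$,*
$$\frac{\phi_{t,3}}{\phi_{t,4}}-\frac{\phi_{t+1,3}}{\phi_{t+1,4}}\ge\frac{c_1}{t^2},\qquad \Big|\frac{\phi_{t,2}}{\phi_{t,4}}-\frac{\phi_{t+1,2}}{\phi_{t+1,4}}\Big|\le\frac{C_1}{t^3}.$$

*Let finite convex functions $F^{(n)}$ converge pointwise to an $(\eta,R)$-trap $F$. Then, for all large $n$, the function*
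$$F^{(n)}(h)+\sum_{t\in J_n}\ell(f_t(h),z_{t+1}) \tag{4}$$
*is coercive, and each of its minimizers $\hat h$ satisfies $f_n(\hat h)<0$.*

**Proof.** Put $\mathcal B=\{h:\|h\|\le2R,\ h_3\ge\eta/2\}$ and
$$g_t(h)=\frac{\sqrt N\mu_t/4+\sum_{j\ne4}h_j\phi_{t,j}}{\phi_{t,4}}.$$
Then
$$f_t(h)=\tfrac34\mu_t+\frac{\phi_{t,4}}{\sqrt N}\big(h_4+g_t(h)\big). \tag{5}$$
At outer times $|s|\ge\log^2N$. For large $N$ and $h\in\mathcal B$, the cubic term therefore dominates $\sum_{j\neq4}h_j\phi_{t,j}$, and this sum has the sign of $t$. Consequently
$$\operatorname{sign}(t)\,g_t(h)\ge\frac{\sqrt N}{16|s|^3}\qquad(h\in\mathcal B). \tag{6}$$

Call $t\in J_n$ *safe* for $h$ if $\operatorname{sign}(t)(h_4+g_t(h))>0$. At a safe time, (5) and (D1) give $f_t(h)/z_{t+1}>1/2$ and $|z_{t+1}|\ge|s|/4$. The region in (b) is open, so its bound holds for all subgradients there. The safe times thus contribute at most
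$$\varepsilon_N=C\sum_{|t|>n_0}|t/N|^4e^{-c|t|/N}$$
to the value of (4), and at most $\varepsilon_N\|v\|$ to its derivative in a direction $v$. Since $\varepsilon_N\to0$, we may require $\varepsilon_N\le\min\{\eta,\eta/(6R)\}$. From now on $N$ is fixed.

*Step 1: the minimizers eventually lie in $\mathcal B$.* Let $h^\circ$ minimize $F$ over $\{h_4\ge0\}$. It belongs to $\mathcal B$. It is not an unconstrained minimizer, so $h^\circ_4=0$. By (6), all times are safe for $h^\circ$. Hence the infimum of (4) is at most $F^\circ+\eta+o(1)$.

By convexity, $F^{(n)}\to F$ locally uniformly, and the $F^{(n)}$ are eventually uniformly coercive. So (4) is coercive, and both its minimizers and their outer losses stay bounded.

Let $h^\infty$ be any limit point of minimizers. If $h^\infty_4<0$, then $f_{n-1}(\hat h)\to-\infty$ along the subsequence, while $z_n>0$. By (c), this contradicts the boundedness of the outer losses. Thus $h_4^\infty\ge0$. If $a_n\to-\infty$, the same argument at time $a_n$ shows that $h_4^\infty=0$.

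The outer losses are nonnegative, so $F^\circ\le F(h^\infty)\le F^\circ+\eta$. Therefore $\|h^\infty\|\le R$ and $h_3^\infty\ge\eta$, which proves the claim.

*Step 2: for large $n$, some positive time is unsafe for $\hat h$.* Suppose that this fails along a subsequence. Take $h'$ from Definition 2 and note that $h_4'<0$. Consider the one-sided derivative of (4) at $\hat h$ in the direction $v=h'-\hat h$. By Step 1, $\|v\|\le3R$ and $v_4\le h'_4/2<0$ for large $n$.

- The term $F^{(n)}$ contributes at most $F^{(n)}(h')-F^{(n)}(\hat h)\le-\eta+o(1)$.
- The safe times contribute at most $3R\varepsilon_N\le\eta/2$.
- Unsafe negative times exist only if $a_n\to-\infty$, and then $\hat h_4\to0$. At such a time, (6) gives $\hat h_4\ge\sqrt N/(16|s|^3)$. Hence $|s|\to\infty$ uniformly over these times, and so $v^\top\phi_t<0$. Since $z_{t+1}<0$, the convex function $\ell(\cdot,z_{t+1})$ is bounded near $-\infty$ by (b), and is therefore nondecreasing. These times contribute at most zero.

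The derivative is negative, contradicting optimality. We conclude that
$$\hat h_4\le-\min_{n_0<t<n}g_t(\hat h). \tag{7}$$

*Step 3: the next forecast is negative.* By (D1), uniformly over $h\in\mathcal B$ and $n_0<t\le n$,
$$g_t(h)=h_3\frac{\phi_{t,3}}{\phi_{t,4}}+h_2\frac{\phi_{t,2}}{\phi_{t,4}}+O(t^{-3}).$$
So $g_t(h)=O(1/t)$. By (D2), there is $t_2$, independent of $n$ and $h$, such that $g_t(h)-g_{t+1}(h)\ge c/t^2$ for $t_2\le t<n$. For $n_0<t<t_2$, (6) bounds $g_t(h)$ away from zero.

For large $n$, the minimum in (7) is therefore attained at $t=n-1$, and $\hat h_4+g_n(\hat h)\le-c/n^2$. By (5),
$$f_n(\hat h)\le Cn-cn^2<0.\qquad ∎$$

### The system for Theorems 1 and 2

Put $q_{t,0}=1$ and $\mu_t=q_{t,1}/N$. For $t\ge-n_0$, define
$$\begin{aligned}
q_{t+1,j}&=q_{t,j}+q_{t,j-1}+\omega_{t+1,j}, &&1\le j\le4,\\
z_{t+1,i}&=\mu_t+\xi_{t+1,i}, &&1\le i\le K,
\end{aligned} \tag{8}$$
where all noise coordinates are independent standard normal variables. Start from $q_{-n_0,j}=\binom{-n_0}{j}$ and $z_{-n_0,i}=\mu_{-n_0}+\xi_{-n_0,i}$. The vector $(q_{t,1},\dots,q_{t,4},z_t)$ follows a system (1) with $Q=I$ and eigenvalues $0$ and $1$.

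Define
$$\phi_{t,j}=j!\,q_{t,j}/N^j\quad(0\le j\le4),\qquad \phi_{t,4+i}=z_{t,i}-\mu_t.$$
These features are an invertible linear image of the autoregressive features. Thus $f_t(h)$ parametrizes all affine forecasts.

The difference $q_{t,j}-\binom tj$ is centered Gaussian, with standard deviation at most $C(t+n_0)^{j-1/2}$. Put $\bar t=\max\{t,n_0\}$. By Gaussian tails and a union bound, with probability tending to one as $N\to\infty$,
$$|\phi_{t,j}-s^j|\le\bar t^{-2/5}(\bar t/N)^j\quad(j\le4),\qquad \|\xi_t\|+\|\omega_t\|\le\log\bar t \tag{9}$$
for all $t\ge-n_0$.

We check the hypotheses of both lemmas on this event, for large $N$. For $t>-n_0$ we have $\phi_{t,4+i}=\xi_{t,i}-(1+\omega_{t,1})/N$, so (9) implies (2). At outer times $\log t\le2\sqrt s$, so (9) implies (D1). Finally, for fixed $N$ and $t\to\infty$,
$$\phi_{t+1,j}-\phi_{t,j}=\frac jN\phi_{t,j-1}+O(\log t)\sim\frac jNs^{j-1}\qquad(j=2,3,4).$$
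The first difference in (D2) is thus asymptotic to $N/t^2$, and the second is $O(t^{-3})$.

Up to a constant, the empirical loss for forecasting coordinate $z_{\cdot,i}$ is (4) with $F^{(n)}=F_i$ and $a_n=-n_0$. Lemma 2 gives the following.

> **(∗)** On the intersection of $\mathcal T_i$ and (9), for all large $n$, every empirical minimizer forecasts a negative value of $z_{n+1,i}$. The true conditional mean is $\mu_n\sim n/N$.

**Proof of Theorem 1.** Take $K=d-4$, the scalar SPO+ loss, and $p\in(1/5,1/4)$. Fix $N$ so large that the event in (∗) for $i=1$ has probability greater than $1/5$.

Let $[v,v']$ be an edge of $S$ and $e=(v-v')/\|v-v'\|$. Choose a unit vector $e'\perp e$ whose set of minimizers over $S$ is exactly this edge. For all cost vectors with direction close enough to $e'$, all minimizers lie in the edge.

Extend $e,e'$ to an orthonormal basis. Let $y_t$ have coordinate $z_{t,1}$ along $e$, coordinate $q_{t,4}+W$ along $e'$, and the other variables of (8) along the other basis vectors. Here $W$ is a constant. This is again a system (1) with $\rho(A)=1$ and $Q=I$. Its class of affine forecasts does not depend on $W$.

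On (9), $q_{t,4}$ eventually dominates all other variables. For large $W$, therefore, with probability at least $1/5$ both (∗) holds and $w^*(y_t)\in\{v,v'\}$ for all $t$. On this event, restricting the maximum in $\ell_+$ to the edge gives
$$\ell_+(\hat y,y_t)\ge\|v-v'\|\,\big(|z_{t,1}|-2e^\top\hat y\,\operatorname{sign}z_{t,1}\big)_+. \tag{10}$$

Adding a large multiple of $e'$ to the intercept of any model leaves the right side unchanged and makes (10) an equality throughout a given finite sample. Hence the two empirical problems have the same minimum. It follows that, for every minimizer $M_n$ of $L_n$, the row $e^\top M_n$ minimizes the scalar empirical loss.

By (∗), $e^\top M_nx_n<0$ for all large $n$. The forecast thus strictly prefers $v$ to $v'$, and $w_n$ lies in a face that does not contain $v'$. Under the true conditional mean, $v$ costs $\|v-v'\|\mu_n$ more than $v'$. Every vertex outside the edge costs at least $cn^4$ more than $v'$. Therefore $r_n\ge cn$. ∎

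**Proof of Theorem 2.** Take $y_t=(q_{t,1},\dots,q_{t,4},-z_t)$, and apply the preceding analysis to the reflected loss. Fix $p\in(1/5,1/4)$. By the law of large numbers and Lemma 1, we can choose first $K$ and then $N$ so that, with probability at least $1-\delta$, (9) holds and at least $K/5$ of the events $\mathcal T_i$ occur.

For large $n$, the first four items have positive mean cost and each of the others has mean cost $-\mu_n$. The optimal value is $-K\mu_n$. By (∗), at least $K/5$ of the latter items receive a positive cost forecast and are rejected. So $r_n\ge K\mu_n/5$. ∎

**Proof of Theorem 3.** Take $K=1$. For $\theta\in[0,1]$, consider the design
$$\mu_t=(t-\theta)/N,\qquad \phi_t=(1,\mu_t,\mu_t^2,\mu_t^3,\mu_t^4,\xi_t),$$
and let $F_{N,\theta}$ be its inner objective. Lemma 1 applies along any sequence of values of $\theta$. Hence there are $\eta,R$ and $N_0\ge3$ such that, for all $N\ge N_0$ and all $\theta$, with probability at least $1/5$,
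$$F_{N,\theta}\text{ is an }(\eta,R)\text{-trap},\qquad |\xi_t|+|\xi_{t+1}|\le\log|t|\quad(|t|>n_0). \tag{11}$$
Take $N_0$ large enough for Lemma 2 as well.

*An undamped system.* Let $\zeta,\zeta'$ be complex variables whose real and imaginary parts are independent $\mathcal N(0,T^2/N_0^2)$. Put
$$\zeta_t=\zeta e^{\mathrm it/T},\qquad \zeta'_t=\zeta'e^{2\mathrm it/T},\qquad \mu_t=\operatorname{Im}\zeta_t,\qquad z_{t+1}=\mu_t+\xi_{t+1},$$
and regard $y_t=(\zeta_t,\zeta_t',z_t)$ as a vector in $\mathbb R^5$. We can write
$$\mu_t=\frac{T}{N_T}\sin\frac{t-t_0}{T},\qquad N_T=T/|\zeta|,$$
with $t_0/T$ uniform on $[0,2\pi)$ and independent of $N_T$. The event
$$N_T\in[N_0,2N_0],\qquad t_0\in[T/8,T/4],\qquad\zeta'\ne0 \tag{12}$$
has a positive probability that does not depend on $T$. On it, $\mu_n>T/(10N_0)$ for all $n\in[T/2,T]$.

Let $\mathcal W_n$ be the event that the empirical loss of the last row is coercive and all its minimizers forecast a negative value of $z_{n+1}$. We claim that, for large $T$,
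$$\mathbb P(\mathcal W_n\mid\zeta,\zeta')\ge1/6$$
uniformly over (12) and $n\in[T/2,T]$.

If not, choose violating parameters along a sequence $T\to\infty$ for which $N_T\to N$ and $\theta_T:=t_0-\lfloor t_0\rfloor\to\theta$. Shift time by $\lfloor t_0\rfloor$, and use the same noise sequence $(\xi_t)_{t\in\mathbb Z}$ for all $T$. The two ends of the sample then tend to $-\infty$ and $+\infty$. Put
$$\alpha_t=\frac{t-\theta_T}{T},\qquad \tau_t=\frac{2T}{N_T}\tan\frac{\alpha_t}{2},$$
$$\phi_{t,j}=\tau_t^j\cos^4\frac{\alpha_t}{2}\quad(0\le j\le4),\qquad\phi_{t,5}=\xi_t.$$
The first five features form a basis of the trigonometric polynomials of degree at most two in $\alpha_t$. So do the constant and the real coordinates of $\zeta_t,\zeta'_t$. Moreover $\xi_t=z_t-\mu_{t-1}$, and $\mu_{t-1}$ is such a polynomial. Hence $f_t(h)$ again parametrizes all affine forecasts.

For each fixed $t$, the mean and features converge to those of the polynomial design. By continuity of $\ell$, the inner objectives converge pointwise to $F_{N,\theta}$ almost surely.

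Throughout the sample $|\alpha_t|\le1$, so
$$\frac{\sin\alpha_t}{\alpha_t}\in[0.84,1],\qquad \frac{\tan(\alpha_t/2)}{\alpha_t/2}\in[1,1.1],\qquad \cos^4\frac{\alpha_t}2\in[0.59,1].$$
Together with (11), these bounds give (D1) for large $N_0$ and $T$. The ratios in (D2) are $1/\tau_t$ and $1/\tau_t^2$, and $\tau_{t+1}-\tau_t\in[1/N_T,2/N_T]$. This gives (D2).

By Lemma 2, on (11) the event $\mathcal W_n$ occurs for all large $T$. Fatou's lemma bounds the lower limit of its probability below by $1/5$. This contradiction proves the claim.

*Damping.* For fixed $T$ and $n$, consider the trajectories $(y_0,\dots,y_n)$ for which $\mathcal W_n$ holds, all $z_t$ are nonzero, and $\mu_n>T/(10N_0)$. They form an open set. Indeed, coercivity of a convex function persists under small locally uniform perturbations by convex functions, and limits of perturbed minimizers are minimizers. We have shown that this set has probability at least a constant $c>0$.

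For $\lambda<1$, replace the oscillators by the stationary solutions of
$$\zeta_{t+1}=\lambda e^{\mathrm i/T}\zeta_t+\omega_{t+1},\qquad \zeta'_{t+1}=\lambda e^{2\mathrm i/T}\zeta'_t+\omega'_{t+1},$$
with independent Gaussian noise of variance $(1-\lambda^2)T^2/N_0^2$ in each real coordinate. Keep the equation for $z_t$. For $\lambda$ close to one, this is a system (1) with all the properties stated in the theorem.

As $\lambda\uparrow1$, its law on $\{0,\dots,T\}$ converges weakly to the undamped law. For $\lambda$ close enough to one, each of the finitely many open sets above therefore has probability at least $c/2$. On the set for time $n$, the last item is selected, and $r_n\ge\mu_n>T/(10N_0)$. ∎

## Appendix B. Risk Bounds and Unstable Systems

We use two results from [16].

**Lemma 3** ([16], Theorem 1 and Lemma 11). *Let $x_t$ be adapted, and let $\epsilon_{t+1}$ be scalar, $\mathcal F_{t+1}$-measurable and conditionally $\sigma$-sub-Gaussian given $\mathcal F_t$. With probability at least $1-\delta'$, for all $n$,*
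$$\Big\|\sum_{t<n}\epsilon_{t+1}x_t\Big\|^2_{V_n^{-1}}\le\sigma^2\big(\log\det V_n+2\log(1/\delta')\big).$$
*Moreover, every sequence $(x_t)$ satisfies*
$$\sum_{n\le T}\min\{1,\|x_n\|^2_{V_n^{-1}}\}\le2\log\det V_{T+1}.$$

**Proof of Theorem 4.** A subgradient of $\ell_+(\cdot,y_{t+1})$ at $m_t$ is
$$g_{t+1}=2\big(w^*(m_t+\xi_{t+1})-w^*(m_t-\xi_{t+1})\big).$$
It is odd in $\xi_{t+1}$ and has norm at most $2D$. Its coordinates are therefore conditionally centered and $2D$-sub-Gaussian. Apply Lemma 3 with $\delta'=\delta/(2d)$ to each coordinate of $\xi$ and $g$. With probability at least $1-\delta$, for all $n$,
$$\Big\|\sum_{t<n}\xi_{t+1}x_t^\top V_n^{-1/2}\Big\|_F\le\sigma\gamma_n,\qquad \Big\|\sum_{t<n}g_{t+1}x_t^\top V_n^{-1/2}\Big\|_F\le2D\gamma_n.$$

Put $E=\sum_{t<n}\|e_t\|$ and $\Delta=\hat M_n-M^*$. We have
$$\bar M_n-M^*=\Big(\sum_{t<n}(\xi_{t+1}+e_t)x_t^\top-M^*\Big)V_n^{-1},$$
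and $\|x_t\|_{V_n^{-1}}\le1$ for $t<n$. Hence
$$\|\bar M_n-M^*\|_n\le\beta:=\sigma\gamma_n+\|M^*\|_F+E.$$

Use the subgradient inequality at $m_t$ for $\hat M_n$, and the Lipschitz bound for $M^*$. This gives
$$L_n(\hat M_n)-L_n(M^*)\ge\sum_{t<n}g_{t+1}^\top(\Delta x_t-e_t)-2DE\ge-2D\gamma_n\|\Delta\|_n-4DE.$$
On the other hand, optimality of $\hat M_n$ and the triangle inequality give
$$L_n(\hat M_n)-L_n(M^*)\le4D\gamma_n\big(2\beta-\|\Delta\|_n\big).$$
Since $\gamma_n\ge1$, these imply $\|\Delta\|_n\le4\beta+2E$.

Finally, $w_n$ is optimal for the forecast $\hat M_nx_n$, so
$$r_n\le(m_n-\hat M_nx_n)^\top\big(w_n-w^*(m_n)\big)\le D\|\Delta\|_n\|x_n\|_{V_n^{-1}}+D\|e_n\|.\qquad ∎$$

**Proof of Corollary 1.** With probability at least $1-1/T$, we have $\|\xi_t\|\le C\sqrt{\log T}$ for all $-l<t\le T$. The Schur form of $A$ gives $\|A^t\|\le C(1+t)^{k-1}$. Thus all states and costs up to time $T$ have norm at most $T^C$, and
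$$\log\det V_{T+1}+\gamma_T^2\le Cl\log T.$$

Put $P=A-BH$. Then $u_{t+1}=Pu_t+b+By_{t+1}$, so
$$m_t=H\sum_{j<l}P^j(b+By_{t-j})+HP^lu_{t-l}.$$
The first term is $M^*x_t$ for a matrix with $\|M^*\|_F\le C$. The second is $e_t$, and the choice of $l$ gives $\sum_{t\le T}\|e_t\|\le C$.

To bound $\|x_n\|_{V_n^{-1}}$ we use the Cayley–Hamilton theorem, an idea from [5, 6]. Write
$$(\lambda-1)\det(\lambda I-A)=\sum_{j=0}^{k+1}c_j\lambda^j.$$
Then $c_{k+1}=1$, $\sum_jc_j=0$ and $\sum_j|c_j|\le2^{k+1}$. This polynomial annihilates the transition matrix of $(u_t,1)$. So $\sum_jc_jy_{t+j}$ is a linear combination of $\xi_t,\dots,\xi_{t+k+1}$ with bounded coefficients. For $k+1\le n\le T$, it follows that
$$\Big\|x_n+\sum_{j=0}^kc_jx_{n-k-1+j}\Big\|\le C\sqrt{l\log T}.$$
Since $V_n\succeq I$ and earlier features have $V_n^{-1}$-norm at most one, $\|x_n\|_{V_n^{-1}}\le C\sqrt{l\log T}$.

By Lemma 3, this norm exceeds one at most $Cl\log T$ times. Applying Cauchy–Schwarz to the other times gives
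$$\sum_{n=k+1}^T\|x_n\|_{V_n^{-1}}\le C\sqrt{Tl\log T}+C(l\log T)^{3/2}.$$
Insert this into Theorem 4 and use $l\log T\le C\sqrt T$. ∎

**Proof of Theorem 5.** By the ergodic theorem, $\operatorname{tr}V_n=O(n)$ almost surely, so $\gamma_n=O(\sqrt{\log n})$. Also
$$\|\bar M_n\|_n^2\le\sum_{t<n}\|y_{t+1}\|^2=O(n),\qquad \|M\|_n^2\le\|M\|_F^2\operatorname{tr}V_n.$$
The penalty is therefore $O(\sqrt{n\log n})$ uniformly on bounded sets. The first assertion follows from optimality of $\hat M_n$.

By the ergodic theorem again, the penalized objective divided by $n$ converges almost surely to $\mathbb E\ell_+(Mx_0,y_1)$ at every rational $M$. By convexity, it converges locally uniformly.

For $\varepsilon>0$, the limit is strictly above its minimum on the compact boundary of the $\varepsilon$-neighborhood of its minimizers. By convexity, all minimizers of the penalized objective eventually lie inside this neighborhood. ∎

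**Proof of Theorem 6.** For $\theta\in\mathbb R$, let $y_t=(q_t,q'_t,z_t)$ follow
$$q_{t+1}=\rho q_t+\omega_{t+1},\qquad q'_{t+1}=\theta\rho q_t+\omega'_{t+1},\qquad z_{t+1}=q'_t-\theta q_t+\xi_{t+1},$$
with independent standard normal noises. The eigenvalues are $\rho,0,0$. For $n\ge1$, the conditional mean cost of the third item is
$$\mu_n=q_n'-\theta q_n=\omega'_n-\theta\omega_n.$$

Draw $\theta\sim\mathcal N(0,1)$, so that $\mathbb E\mu_n^2=2$. Given the observations, $\theta$ is Gaussian with precision $1+(1+\rho^2)\sum_{t<n}q_t^2$. Hence $\mu_n$ is conditionally Gaussian, with some mean $\bar\mu_n$ and variance
$$\sigma_n^2=\frac{q_n^2}{1+(1+\rho^2)\sum_{t<n}q_t^2}.$$
The sequence $\rho^{-t}q_t$ converges almost surely to a nonzero limit. So $\sigma_n^2\to\sigma_\infty^2:=(\rho^2-1)/(\rho^2+1)$.

Let $r_n'\le r_n$ be the regret on the third item. Whatever the decision, its posterior expectation is at least the smaller of the posterior expectations of $(\mu_n)_+$ and $(-\mu_n)_+$. This equals $\mathbb E_Z(\sigma_nZ-|\bar\mu_n|)_+$. The expression is jointly convex in $(\sigma_n,|\bar\mu_n|)$, increasing in the first variable and decreasing in the second. Since $\mathbb E|\bar\mu_n|\le\sqrt2$, Jensen's inequality and Fatou's lemma give
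$$\liminf_n\mathbb Er_n'\ge c_\rho:=\mathbb E(\sigma_\infty Z-\sqrt2)_+>0.$$

For each $\theta$, we have $\mathbb E_\theta r_n'\le\sqrt{1+\theta^2}$, which is integrable under the prior. By the reverse Fatou lemma, the prior average of $\limsup_TT^{-1}\sum_{n=1}^T\mathbb E_\theta r_n'$ is at least $c_\rho$. Some $\theta$ attains at least this average. ∎

## Appendix C. Discussion of the Limitations

Theorems 1–3 concern exact, unconstrained empirical minimization. They do not cover early stopping or ridge penalties whose weight grows with the sample size. Theorems 1 and 2 use a drift and a Jordan block of size four, and we do not claim failure at every unit root. Theorem 3 rules out a uniform rate but does not determine how the rate depends on the mixing time.

On correctly specified linear systems, Algorithm 1 matches the order of the least-squares guarantee and does not improve it. Its advantage is that it does so while retaining the SPO+ limit under stationary misspecification. All results here are theoretical, and we have not run experiments.
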